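# The Computational Price of Visibility: Splitting into Groups Is Optimal for Locally Interdependent Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Locally Interdependent Multi-Agent MDP, agents move independently and affect one another's rewards only at short range. The known near-optimal policies solve a joint dynamic program for each communication group, and groups that are too large must be split. We show that, under the Strong Exponential Time Hypothesis, this approach cannot be substantially improved. Let $q$ be the size of one agent's transition table. For **every** initial placement in a $d$-dimensional normed space and every $K\ge2$, splitting the agents into teams of at most $K$ takes time $\tilde O(q^K)$. No planner with time $O(q^{K+1-\eta})$, $\eta>0$, improves on its worst-case loss by more than a factor depending only on $d$. This includes centralized, randomized and history-dependent planners. The full joint dynamic program can have exactly the optimal exponent even for a convoy on a line in which each agent meets at most one other. On a large lattice, the exponent needed for the known guarantees grows exponentially with the visibility radius. We conclude by examining deterministic dynamics and small tables.

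## 1 Introduction

Navigation and formation tasks involve many agents, but each agent interacts with only a few nearby ones. DeWeese and Qu (2024) captured this structure with the Locally Interdependent Multi-Agent MDP. They constructed decentralized policies whose loss decays exponentially with the visibility radius, and showed that limited information rules out a faster rate.

Information is only one of the costs. Their policies solve a joint problem for each group of agents connected by visibility, so the computation is exponential in the group size. They suggest three responses: solve small groups exactly, split large groups, or approximate large groups by other methods. The third seems promising. Transitions are independent, rewards are pairwise, and the space has low dimension. In one-shot optimization, a chain of pairwise rewards is easy to optimize however long it is.

This leads to the question:

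*Can any planner exploit local interdependence better than by splitting the agents into teams and solving each team by brute force?*

Under a standard complexity hypothesis, we answer negatively for every placement of the agents.

### 1.1 Contributions

We determine the worst-case tradeoff between planning time and loss by answering two questions.

*1) What is the best loss attainable in a given time?*

It is a geometric quantity $\Phi_K(x)$ of the placement $x$, which measures the cost of cutting the agents into teams of size $K$. The bounds (Theorems 3.1 and 3.2) have no slack in the exponent of the running time, and they match in loss up to a factor depending only on the dimension. For a fixed weighted reward network, they match within a factor $\gamma^3$, where $\gamma$ is the discount (Theorem 3.3).

*2) What does the exponential guarantee of DeWeese and Qu cost?*

A convoy of $n$ agents requires exponent exactly $n$, for every $n$ up to a threshold exponential in the visibility (Corollary 3.4). For any placement, a large group at a somewhat smaller visibility is an obstacle to all planners (Corollary 3.5). On lattices we find the optimal exponent up to constant factors, jointly in the number of agents, accuracy, interaction range and discount (Corollary 3.6).

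### 1.2 Related Work

Our results draw on two areas.

The first is multi-agent planning with sparse interactions. The lower bound of DeWeese and Qu (2024) concerns information and does not apply to a centralized planner. Later work adds memory (DeWeese and Qu, 2025) and applies group planning to path finding, with a secondary solver for large groups (DeWeese, Li and Qu, 2026).

Closest to us, Wang, Cao and Tang (2026) fix teams of bounded size and bound the regret by twice a discounted cut. Our upper bound simply combines their bound with a policy of DeWeese and Qu. Their tightness examples concern the team policy itself. Our contribution is a converse for *all* planners. Scharpff et al. (2016) exploit sparse rewards in transition-independent MDPs by branch and bound, and note that the optimal value function need not factor. We show that this failure of factorization has an unavoidable computational cost.

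The second area is structural and fine-grained complexity, where three lines of work are relevant.

1) Compactly described MDPs are hard in general (Papadimitriou and Tsitsiklis, 1999; Mundhenk et al., 2000). These results do not give a time exponent for a prescribed geometry and accuracy.

2) For one-shot pairwise constraints, treewidth governs the exponent up to a logarithmic factor (Marx, 2010). Alternating quantifiers can defeat small treewidth (Gottlob, Greco and Scarcello, 2005). We identify what replaces treewidth in approximate stochastic planning: the size of the components left after a cheap cut.

3) Our reduction adapts the square-root protocol of Aaronson and Wigderson (2009). Such protocols entered fine-grained hardness through Abboud, Rubinstein and Williams (2017) and Karthik, Laekhanukit and Manurangsi (2019). Applying linear tests to Reed–Solomon shares follows Ames et al. (2017). Having neighbors compare transcripts and running sums comes from distributed interactive proofs (Kol, Oshman and Saxena, 2018; Naor, Parter and Yogev, 2020). The geometric step uses the greedy spanner (Althöfer et al., 1993), and the lattice upper bound uses shifting (Hochbaum and Maass, 1985).

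## 2 Preliminaries

### 2.1 Locally Interdependent Multi-Agent MDP

The agents are $\mathcal N=\{1,\dots,n\}$. Agent $j$ has finitely many states, each consisting of a position in a common metric space and an internal state. Each state lists its available actions. An unlisted action can be regarded as a copy of a listed one.

Agents transition independently according to kernels $P_j$ and move distance at most $1$ per step. The reward is
$$r(s,a)=\sum_{j,k\in\mathcal N}\bar r_{j,k}(s_j,a_j,s_k,a_k),$$
where $\bar r_{j,k}$ vanishes when the two agents are more than $\mathcal R\ge0$ apart. Terms with $j=k$ are single-agent rewards.

We fix a rational discount $\gamma\in[1/2,1)$ and put $H=1/(1-\gamma)$, so that $1/4\le\gamma^H\le1/e$. We write $V^\pi$ for the value of a policy and $V^*,Q^*$ for the centralized optimal values. Define
$$b_{jk}=\max|\bar r_{j,k}|+\max|\bar r_{k,j}|\quad(j\ne k),\qquad \hat r=\sum_{j,k}\max|\bar r_{j,k}|.$$
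The *regret* of $\pi$ at the initial state $s$ is $V^*(s)-V^\pi(s)$. Its *loss* is the regret divided by $H\hat r$.

The scale $\hat r$ is that of DeWeese and Qu (2025). It is at least the scale $\sup|r|$ of their 2024 paper, so our lower bounds also apply to guarantees stated with $\sup|r|$.

### 2.2 Group Decentralized Policies

Given a visibility $\mathcal V>\mathcal R$, join agents that are within distance $\mathcal V$. The connected components are the *groups*, and they form a partition $Z(s)$. A policy is group decentralized if each group acts on its own state alone.

Let $c=\lfloor(\mathcal V-\mathcal R)/2\rfloor$. Agents in different groups cannot interact at the current step or the next $c$ steps (DeWeese and Qu, 2024, Lemma 4.1). Their First Step Finite Horizon Optimal Policy always takes the first action of an optimal plan for these $c+1$ rewards. Its loss is at most $2\gamma^{c+1}$ (their Theorem 3.3).

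### 2.3 Scalability

Instances are given by their local transition tables and pair reward tables. We let $q$ be the largest number of triples $(s_j,a_j,s_j')$ of positive probability for one agent. Entries are $O(\log q)$-bit rationals with a common denominator, and comparing a distance with a threshold takes one step. A Bellman update for $K$ agents then takes time $\tilde O(q^K)$.

Except in Section 5.2, the placement $x=(x_1,\dots,x_n)$ and the parameters $\gamma,\mathcal R,\mathcal V$ are fixed while $q$ grows. Constants in running times may depend on them.

A *planner for $x$* is a possibly randomized algorithm that reads an instance and an initial state with positions $x$. It then observes the whole joint state at every step and outputs joint actions. Its *time* is the worst-case time spent before any one action, including preprocessing or training. Its *loss* is the supremum of its loss over inputs.

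We use the Strong Exponential Time Hypothesis for randomized algorithms (Impagliazzo and Paturi, 2001). By sparsification (Impagliazzo, Paturi and Zane, 2001), it has the following form.

**SETH.** *For every $\zeta>0$ there are $\kappa,C$ such that no bounded-error algorithm decides satisfiability of $\kappa$-CNF formulas with $m$ variables and at most $Cm$ clauses in time $O(2^{(1-\zeta)m})$.*

### 2.4 Properties

Let $D_{jk}$ be the distance between $x_j$ and $x_k$. These agents cannot interact before time
$$\tau_{jk}=\max\{0,(D_{jk}-\mathcal R)/2\}.$$
Let $\mathfrak P_K$ be the set of partitions of $\mathcal N$ into teams of size at most $K$. Let $\operatorname{cut}(\mathcal P)$ be the set of unordered pairs separated by $\mathcal P$. The *splitting cost* of the placement is
$$\Phi_K(x)=\max_w\ \min_{\mathcal P\in\mathfrak P_K}\ \sum_{jk\in\operatorname{cut}(\mathcal P)}w_{jk}\gamma^{\tau_{jk}},\tag{1}$$
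where $w$ ranges over probability distributions on pairs. The minimax theorem gives
$$\Phi_K(x)=\min_\mu\ \max_{j\ne k}\ \gamma^{\tau_{jk}}\operatorname{sep}_\mu(j,k).\tag{2}$$
Here $\mu$ ranges over distributions on $\mathfrak P_K$, and $\operatorname{sep}_\mu(j,k)$ is the probability that $j$ and $k$ are separated. Note that $\operatorname{sep}_\mu$ satisfies the triangle inequality.

## 3 Main Results

We first give the upper bound, then the matching lower bounds, and finally their implications for visibility. Throughout, $K\ge2$ is an integer and $\eta>0$ is arbitrary. The proofs are completed in Appendix A.

### 3.1 Upper Bound Construction

The *Split Policy* is defined as follows. Using the initial placement, choose $\mathcal P\in\mathfrak P_K$ to minimize
$$\sum_{jk\in\operatorname{cut}(\mathcal P)}b_{jk}\gamma^{\lceil\tau_{jk}\rceil},$$
as in Wang, Cao and Tang (2026). Delete the rewards between different teams. Then run the First Step Finite Horizon Optimal Policy of the resulting MDP.

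**Theorem 3.1.** *The Split Policy is stationary and group decentralized. It is computable in time $\tilde O(q^K)$, and its loss is at most $2\Phi_K(x)+2\gamma^{c+1}$.*

A centralized planner can make the second term arbitrarily small by increasing $\mathcal V$, without changing the exponent.

### 3.2 Lower Bound

**Theorem 3.2.** *Assume SETH. For every placement $x$ in a $d$-dimensional normed space, every planner for $x$ with time $O(q^{K+1-\eta})$ has loss at least*
$$a_d\,\Phi_K(x),\qquad a_d=2^{-22}\,25^{-d}.$$

Thus the best loss is $\Theta_d(\Phi_K(x))$ at time $\tilde O(q^K)$, and it remains so for every exponent below $K+1$. The constants do not depend on $n$, $K$, $\gamma$, $\mathcal R$ or the placement.

When the interacting agents need not travel to meet, the constant is nearly exact. The next theorem covers every weighted graph, since all agents may start at one point.

**Theorem 3.3.** *Let $w$ be a distribution on pairs that start within distance $\mathcal R$, and let $\chi=\min_{\mathcal P\in\mathfrak P_K}w(\operatorname{cut}(\mathcal P))$. Consider instances with $b_{jk}\le w_{jk}$ and no single-agent rewards. The Split Policy has regret at most $2H(\chi+\gamma^{c+1})$. Under SETH, every planner with time $O(q^{K+1-\eta})$ has worst-case regret at least $2\gamma^3H\chi$ on these instances.*

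### 3.3 Cost of the Exponential Guarantee

A *convoy* is an instance on the line with $x_j=j(\mathcal R+2)$ in which only consecutive agents have pair rewards.

**Corollary 3.4.** *Assume SETH. On convoys with $n\ge3$ agents, every planner with time $O(q^{n-\eta})$ has loss at least $\gamma^4/(2(n-1))$. This holds even if each agent comes within $\mathcal R$ of at most one other agent during the entire run. In particular, if $n\le\gamma^{3-c}/4$, the optimal exponent for loss $2\gamma^{c+1}$ is exactly $n$.*

For example, with $\gamma=0.9$, guaranteeing loss $0.01$ for a convoy of $33$ agents requires exponent $33$, although the reward graph is a path.

The next result shows that large visibility groups are hard for all planners, including those that never form groups.

**Corollary 3.5.** *Consider any placement in a $d$-dimensional normed space.*

*(a) If every initial group at visibility $\mathcal V$ has at most $K$ agents, the Split Policy has loss at most $4\gamma^{c+1}$.*

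*(b) Suppose some initial group has more than $K$ agents at a visibility $\mathcal U$ with $\mathcal R\le\mathcal U\le\mathcal V-2H\ln(2K/a_d)$. Under SETH, no planner with time $O(q^{K+1-\eta})$ has loss at most $2\gamma^{c+1}$.*

Finally, we determine how large the teams must be when agents fill a region.

**Corollary 3.6.** *Assume SETH. Place $n=b^d\ge4$ agents at the points of $\{1,\dots,b\}^d$, in $\mathbb R^d$ with the maximum norm. For $0<\epsilon\le a_d/64$, the infimum of the exponents of planners with loss at most $\epsilon$ is*
$$\Theta_d\!\left(\min\left\{n,\ \Big(\frac{\mathcal R+H}{\epsilon}\Big)^{d}\right\}\right).$$

At $\epsilon=2\gamma^{c+1}$ and with enough agents, the exponent has order $(\mathcal R+H)^d\gamma^{-cd}$. Exponential accuracy in the visibility therefore costs doubly exponential time.

## 4 Proof Summary

The lower bound has three steps. First, we show how to audit a truth assignment using a few linear measurements. Second, we build an MDP in which $K+1$ agents can agree on an audit only if their first actions encode a satisfying assignment. Without such an assignment, the agents fall into classes of size at most $K$, and the planner pays for the cut between them. Third, we move the agents so that this cut costs a constant fraction of $\Phi_K(x)$.

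### 4.1 Step 1: Audit Lemma

Fix constants $L,\kappa,C$ and a $\kappa$-CNF formula $\Gamma$ with $m$ variables and at most $Cm$ clauses. Let $h=\lceil\sqrt{Cm}\rceil$. Let $\mathbb F$ be the field of size $2^\beta$, where $h^2\le2^\beta<2h^2$, and put $B=\lceil m/(L\beta)\rceil$.

After adding unused variables and fixing a basis of $\mathbb F$ over $\mathbb F_2$, we identify assignments with tuples $\sigma=(\sigma_1,\dots,\sigma_L)$ of vectors in $\mathbb F^B$.

**Lemma 4.1 (Audit Lemma).** *There are $\mathbb F$-linear maps $\Lambda_z$ on $\mathbb F^B$, indexed by $z\in\mathbb F$, and a predicate $\operatorname{Acc}(y,p,z,v)$, all computable in polynomial time. Here $y\in\mathbb F$, and $p,v$ have $O(\sqrt m\log^2m)$ bits. Writing $v(\sigma,z)=(\Lambda_z\sigma_1,\dots,\Lambda_z\sigma_L)$, the following hold.*

*(a) If $\sigma$ satisfies $\Gamma$, then for every $y$ there is a $p$ such that $\operatorname{Acc}(y,p,z,v(\sigma,z))$ holds for all $z$.*

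*(b) Suppose $\sigma$ does not satisfy $\Gamma$. Let $y$ be uniform, let $p$ be any random variable, and let $z$ be uniform and independent of $(y,p)$. Then $\operatorname{Acc}(y,p,z,v(\sigma,z))$ holds with probability at most $(\kappa+1)/h$.*

*Proof.* Fix $A\subset\mathbb F$ of size $h$. By repeating clauses and literals, we may index the clauses by $(\alpha,g)\in A\times\{1,\dots,h\}$, each with exactly $\kappa$ literals.

Let $f_{g,l}$ be the polynomial of degree less than $h$ whose value at $\alpha\in A$ is $1$ if $\sigma$ falsifies literal $l$ of clause $(\alpha,g)$, and $0$ otherwise. Put
$$G_y=\sum_{g=1}^h y^{g-1}\prod_{l=1}^{\kappa}f_{g,l}.$$
The message $p$ is a polynomial of degree less than $\kappa h$. The predicate checks that $p$ vanishes on $A$ and that $p(z)=G_y(z)$.

We must explain how to obtain $G_y(z)$ from $v(\sigma,z)$. Fix $z$. By Lagrange interpolation, each of the $\kappa h\beta$ bits of the values $f_{g,l}(z)$ is an $\mathbb F_2$-affine function of $\sigma$. Every $\mathbb F_2$-linear functional on $\mathbb F^B$ has the form $u\mapsto\operatorname{Tr}(\lambda\cdot u)$, because the trace form is nondegenerate. Each bit is therefore a known constant plus
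$$\sum_{\nu=1}^L\operatorname{Tr}(\lambda_\nu\cdot\sigma_\nu),$$
where the vectors $\lambda_\nu$ are found by linear algebra. Take all $L\kappa h\beta$ of these vectors as the rows of $\Lambda_z$. Then $v(\sigma,z)$ determines every $f_{g,l}(z)$, and it has $L^2\kappa h\beta^2$ bits.

For (a), take $p=G_y$, which vanishes on $A$.

For (b), suppose clause $(\alpha,g)$ is violated. Then $G_y(\alpha)$ is a nonzero polynomial in $y$ of degree less than $h$, so it vanishes with probability at most $1/h$. If it does not vanish, every $p$ that vanishes on $A$ differs from $G_y$. The two then agree at $z$ with probability at most $\kappa h/|\mathbb F|\le\kappa/h$. ∎

### 4.2 Step 2: Exposure Lemma

An *itinerary* for agent $j$ is a finite nonempty list of walks. Each walk starts at $x_j$, takes steps of length at most $1$, and is eventually constant. Let every agent independently draw a uniformly random walk $W_j$ from its list. The *exposure* of a pair is
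$$\xi_{jk}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Pr\big[\operatorname{dist}(W_j(t),W_k(t))\le\mathcal R\big].$$

**Lemma 4.2 (Exposure Lemma).** *In any metric space, fix a placement, itineraries and a distribution $w$ on pairs. Let*
$$\Psi=\min_{\mathcal P\in\mathfrak P_K}\sum_{jk\in\operatorname{cut}(\mathcal P)}w_{jk}\xi_{jk}.$$
*Under SETH, every planner with time $O(q^{K+1-\eta})$ has worst-case regret at least $2\gamma^3H\Psi$. This holds on instances with $b_{jk}\le w_{jk}$ and no single-agent rewards, in which agents wait three steps and then follow their itineraries.*

These instances have $\hat r\le1$, so the loss is at least $2\gamma^3\Psi$.

The proof is in Appendix A.2. Each agent commits to one Reed–Solomon share of an assignment. A share has about $m/(K+1)$ bits, which gives the exact exponent. Any $K+1$ shares determine an assignment, which makes the argument work for every geometry.

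### 4.3 Step 3: Rendezvous Lemma

An agent cannot approach all of its neighbors at once. The next lemma shows that a bounded number of destinations suffices. Give each pair the *length* $\rho_{jk}=\gamma^{-\tau_{jk}}$.

**Lemma 4.3 (Rendezvous Lemma).** *For every placement in a $d$-dimensional normed space, there are itineraries and a set $E$ of pairs such that:*

*(a) $\xi_{jk}\ge2^{-19}25^{-d}\gamma^{\tau_{jk}}$ for every $jk\in E$;*

*(b) any two agents $j,k$ are joined by a path in $E$ of total length at most $2\rho_{jk}$.*

*Proof.* Put $D_0=\mathcal R+4H$. Call a pair *short* if $D_{jk}\le D_0$ and *long* otherwise. Begin with all short pairs in $E$. Process the long pairs in nondecreasing order of distance, adding $jk$ unless $E$ already has a path from $j$ to $k$ of length at most $2\rho_{jk}$. This gives (b).

*Long edges.* Suppose $jk$ and $jl$ are long edges, added in this order. We claim that their unit directions from $x_j$ are more than $1/2$ apart. Otherwise
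$$D_{kl}\le\tfrac12D_{jk}+(D_{jl}-D_{jk})<D_{jl}-2H.$$
Since $\tau_{jl}>2H$, this gives $\tau_{kl}\le\tau_{jl}-H$, and so $\rho_{kl}\le\rho_{jl}/2$.

The pair $kl$ is short or was processed before $jl$. It therefore already had a path of length at most $\rho_{jl}$. Together with the edge $jk$, this gives a path from $j$ to $l$ of length at most $2\rho_{jl}$. That contradicts the addition of $jl$ and proves the claim.

Balls of radius $1/4$ around these unit directions are disjoint and lie in a ball of radius $5/4$. Hence each agent has at most $5^d$ long edges. For each long edge $jk$, give $j$ the destination at distance $\tau_{jk}$ along the segment toward $x_k$, and do the same for $k$. The two destinations are $\mathcal R$ apart.

*Short edges.* Choose a maximal set $O$ of initial positions with pairwise distances greater than $D_0$. For each $o\in O$ within $2D_0$ of $x_j$, give $j$ the destination
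$$o+\frac{\mathcal R}{D_0}(x_j-o).$$
There is at least one such $o$, and the same volume argument shows that there are at most $5^d$. Each destination is within $(4H/D_0)\cdot2D_0=8H$ of $x_j$.

If $jk$ is short, some $o$ is within $D_0$ of $x_j$ and thus within $2D_0$ of $x_k$. The corresponding destinations are at most $(\mathcal R/D_0)D_{jk}\le\mathcal R$ apart.

*Exposure.* For each destination, include the walk that goes straight there at unit speed and stays. Each list has at most $2\cdot5^d$ walks. For $jk\in E$, both agents choose the appropriate walks with probability at least $25^{-d}/4$. They then arrive by time $\tau_{jk}+8H+1$. Since $\gamma^{8H+1}\ge2^{-17}$, (a) follows. ∎

## 5 Extensions

### 5.1 Removing Randomness

The convoy lower bound depends on random transitions.

**Proposition 5.1.** *On convoys with deterministic transitions, loss $2\gamma^{c+1}$ is attainable in time $\tilde O(q^{2c+2})$, for every $n$.*

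*Proof.* From its current state, each agent has at most $q^{c+1}$ action sequences of length $c+1$. The return over these steps is a sum of terms that each involve at most two consecutive agents. Dynamic programming along the line maximizes it in the stated time. Taking the first action implements the First Step Finite Horizon Optimal Policy. ∎

For long convoys, randomness thus raises the exponent from at most linear in the visibility to exponential in it.

### 5.2 Small Tables

Our main results let $q$ grow while $n$ stays fixed. Exponential hardness in $n$ persists when the whole input has size polynomial in $n$. Here we need only the randomized Exponential Time Hypothesis (ETH). By sparsification, it says that for some $\zeta>0$, 3-SAT with $n$ clauses has no bounded-error algorithm with time $O(2^{\zeta n})$.

**Proposition 5.2.** *Under ETH, there is $\zeta>0$ such that no algorithm plans for convoys of all lengths $n$, with $q=O(n^2)$, in time $O(2^{\zeta n})$ and with loss at most $\gamma^3/(4n)$.*

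Taking $n=\lfloor\gamma^{2-c}/8\rfloor$ shows that loss $2\gamma^{c+1}$ requires time $2^{\Omega(\gamma^{-c})}$ on these instances. The proof is in Appendix A.5.

## 6 Conclusion and Future Works

Under SETH, splitting into teams and solving each team exactly gives the optimal tradeoff between time and loss for every placement, up to a dimension-dependent factor in the loss. Approximating large groups, including by learned policies, cannot give a substantially better worst-case guarantee once training time is counted.

The hard instances use internal states and designed pair rewards. It remains open whether comparable bounds hold for identical agents with only goal rewards and collision penalties. Our bounds concern computation, and the space needed to store a near-optimal policy is a separate question. We have also made no attempt to optimize $a_d$.

## A Proofs

### A.1 The Split Policy

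**Proof of Theorem 3.1.** Let $\mathcal M'$ be the MDP with the cross-team rewards deleted. From any state $s'$, its rewards at times $0,\dots,c$ decompose over the common refinement of $\mathcal P$ and $Z(s')$. Transitions are independent, so each block of this refinement can solve its own finite horizon problem.

The resulting policy $\phi$ is stationary and group decentralized. Solving these problems for every subset of every team takes time $\tilde O(q^K)$. So does choosing $\mathcal P$, since $n$ is fixed and $K\ge2$.

For completeness, we rederive the first-step bound. Let $U_t$ be the optimal $t$-reward value in $\mathcal M'$, and let $\mathcal T$ be the Bellman operator of $\phi$ there. We have $\mathcal TU_c=U_{c+1}$ and $\|U_{c+1}-U_c\|_\infty\le\gamma^c\hat r$. Hence $\mathcal TU_{c+1}\ge U_{c+1}-\gamma^{c+1}\hat r$. Iterating this inequality gives the first bound below, and truncating the optimal return gives the second:
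$$V^\phi_{\mathcal M'}\ge U_{c+1}-\gamma^{c+1}H\hat r,\qquad V^*_{\mathcal M'}\le U_{c+1}+\gamma^{c+1}H\hat r.$$

From the initial state, the pair $jk$ earns nothing before time $\lceil\tau_{jk}\rceil$. Restoring its rewards changes the value of any policy by at most $Hb_{jk}\gamma^{\lceil\tau_{jk}\rceil}$. Applying this to $\phi$ and to an optimal policy gives
$$V^*(s)-V^\phi(s)\le2\gamma^{c+1}H\hat r+2H\min_{\mathcal P\in\mathfrak P_K}\sum_{jk\in\operatorname{cut}(\mathcal P)}b_{jk}\gamma^{\lceil\tau_{jk}\rceil}.\tag{3}$$
Since $\sum_{j<k}b_{jk}\le\hat r$, the minimum is at most $\hat r\,\Phi_K(x)$ by (1). ∎

### A.2 The Exposure Lemma

**Proof of Lemma 4.2.** We may assume $\Psi>0$, so that $L:=K+1\le n$. Suppose a planner with time $O(q^{L-\eta})$ has regret at most $\epsilon H$ on the stated instances, where $\epsilon<2\gamma^3\Psi$. Decreasing the weights slightly, we may take them rational while keeping this inequality.

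Given a formula $\Gamma$, apply Lemma 4.1 with this $L$. For large $m$, choose distinct $\theta_1,\dots,\theta_n\in\mathbb F$. Agent $j$'s *share* of an assignment $\sigma$ is
$$\operatorname{sh}_j(\sigma)=\sum_{\nu=1}^L\theta_j^{\nu-1}\sigma_\nu\in\mathbb F^B.$$

*Construction.* Agent $j$ starts at $x_j$ and passes through the following phases. Its internal state stores the phase and the data described.

- **Time 0.** It chooses $u_j\in\mathbb F^B$. Its transition records $u_j$ and a uniform $y_j\in\mathbb F$.
- **Time 1.** It chooses a message $p_j$. Its transition records $p_j$ and a uniform $z_j\in\mathbb F$.
- **Time 2.** It chooses a *report* $T=(y_i',p_i',z_i',v_i')_{i\in\mathcal N}$. Its transition gives it the *label* $T$ if the report is valid for $j$, and the label $\bot$ otherwise. The same transition draws its walk $W_j$.
- **Time $t\ge3$.** It keeps its label, has a single action, and is located at $W_j(t-3)$.

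A report is valid for $j$ if

1. $(y_j',p_j',z_j')=(y_j,p_j,z_j)$;
2. $\Lambda_{z_i'}u_j=\sum_{\nu}\theta_j^{\nu-1}v'_{i,\nu}$ for every $i$;
3. $\operatorname{Acc}(y_i',p_i',z_i',v_i')$ holds for every $i$.

Validity depends only on agent $j$'s own state and action, so transitions are independent.

For $j<k$, the reward $\bar r_{j,k}$ is zero unless both agents have labels and are within $\mathcal R$. In that case it is $w_{jk}$ if the labels are equal and different from $\bot$, and $-w_{jk}$ otherwise. All other rewards are zero.

*Size.* The vector $u_j$ has $m/L+O(\log m)$ bits, and all other state and action data have $o(m)$ bits. The vector is chosen once and afterward is only copied or discarded. Thus $q=2^{m/L+o(m)}$. Probabilities and rewards have a common denominator of size $O(|\mathbb F|)$. All tables, including pair rewards, can be written in time $2^{2m/L+o(m)}$.

*Return.* Let $\mathcal P$ be the partition by label, with each agent labeled $\bot$ placed alone. Let $S=\sum_{j<k}w_{jk}\xi_{jk}$. The walks are independent of the labels, so the expected return given the labels is
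$$\gamma^3H\Big(S-2\sum_{jk\in\operatorname{cut}(\mathcal P)}w_{jk}\xi_{jk}\Big).\tag{4}$$

*Satisfying assignments.* Suppose $\sigma$ satisfies $\Gamma$. Let the agents choose $u_j=\operatorname{sh}_j(\sigma)$, then the messages from Lemma 4.1(a), and then the common report $(y_i,p_i,z_i,v(\sigma,z_i))_i$. Condition 2 holds by linearity, so this report is valid for everyone. By (4),
$$V^*(s)=\gamma^3HS.$$

*Other first actions.* Fix a first joint action $u=(u_j)_j$. For each set $I$ of $L$ agents, the Vandermonde matrix $(\theta_j^{\nu-1})_{j\in I,\,\nu\le L}$ is invertible. Hence there is a unique $\sigma^I$ with $\operatorname{sh}_j(\sigma^I)=u_j$ for all $j\in I$. Call $u$ *bad* if no $\sigma^I$ satisfies $\Gamma$.

Suppose $u$ is bad, and consider any continuation policy. Fix $I$ and put $i=\min I$. Suppose all agents of $I$ receive the same label $T\ne\bot$. Condition 1 for agent $i$ shows that row $i$ of $T$ contains the true $y_i,p_i,z_i$. Condition 2 and linearity give
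$$\sum_\nu\theta_j^{\nu-1}\big(v'_{i,\nu}-\Lambda_{z_i}\sigma^I_\nu\big)=0\qquad\text{for all }j\in I.$$
Therefore $v_i'=v(\sigma^I,z_i)$, and Condition 3 says that $\operatorname{Acc}(y_i,p_i,z_i,v(\sigma^I,z_i))$ holds.

The assignment $\sigma^I$ was fixed before $y_i$ was drawn, and $p_i$ was fixed before $z_i$ was drawn. By Lemma 4.1(b), this event has probability at most $(\kappa+1)/h$.

A union bound over $I$ shows that $\mathcal P\in\mathfrak P_K$ except with probability $\delta=\binom nL(\kappa+1)/h=o(1)$. By (4),
$$Q^*(s,u)\le\gamma^3H\big(S-2(1-\delta)\Psi\big).$$

*Deciding satisfiability.* If $\Gamma$ is satisfiable, the planner's regret is at least $2\gamma^3H(1-\delta)\Psi$ times the probability that its first action is bad. That probability is therefore at most
$$\frac{\epsilon}{2\gamma^3(1-\delta)\Psi},$$
which is bounded away from $1$ for large $m$.

Run the planner until its first action, and test all $\binom nL$ assignments $\sigma^I$. A constant number of repetitions finds a satisfying assignment with probability at least $2/3$ if one exists. Since $L\ge3$, the total time is at most
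$$2^{2m/3+o(m)}+2^{(1-\eta/L)m+o(m)}.$$
The saving in the exponent does not depend on $\kappa$ or $C$. This contradicts SETH. ∎

### A.3 Lower Bounds

**Proof of Theorem 3.2.** Take $E$ and the itineraries from Lemma 4.3. Let $\Phi^E$ be the value of (2) when the maximum is restricted to $E$, and let $\mu$ attain it. Every edge $jk\in E$ satisfies $\operatorname{sep}_\mu(j,k)\le\Phi^E\rho_{jk}$. By Lemma 4.3(b) and the triangle inequality, every pair satisfies $\operatorname{sep}_\mu(j,k)\le2\Phi^E\rho_{jk}$. Hence $\Phi^E\ge\Phi_K(x)/2$.

By the minimax theorem, there is a distribution $w$ on $E$ such that
$$\sum_{jk\in\operatorname{cut}(\mathcal P)}w_{jk}\gamma^{\tau_{jk}}\ge\Phi_K(x)/2\qquad\text{for every }\mathcal P\in\mathfrak P_K.$$
Lemma 4.3(a) gives $\Psi\ge2^{-20}25^{-d}\Phi_K(x)$. Lemma 4.2 and $2\gamma^3\ge1/4$ finish the proof. ∎

**Proof of Theorem 3.3.** The upper bound follows from (3). For the lower bound, let every agent stand still. Then $\xi_{jk}=1$ on the support of $w$, and Lemma 4.2 applies with $\Psi=\chi$. ∎

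### A.4 Corollaries

**Proof of Corollary 3.4.** Give each agent two walks: one step left or one step right, followed by standing still. Two agents come within $\mathcal R$ only if they are consecutive and step toward each other. So each agent meets at most one other, and $\xi_{j,j+1}=\gamma/4$.

Take $K=n-1$ and let $w$ be uniform on consecutive pairs. Every partition in $\mathfrak P_K$ cuts such a pair, so $\Psi\ge\gamma/(4(n-1))$. Lemma 4.2 gives the stated loss.

If $n\le\gamma^{3-c}/4$, this loss exceeds $2\gamma^{c+1}$. Theorem 3.1 with $K=n$ attains loss $2\gamma^{c+1}$ in time $\tilde O(q^n)$. ∎

**Proof of Corollary 3.5.** For (a), use the initial groups as the partition in (3). Every separated pair has $\lceil\tau_{jk}\rceil\ge c+1$.

For (b), the large group contains a tree on $K+1$ agents whose edges have distance at most $\mathcal U$. Every partition in $\mathfrak P_K$ cuts one of its $K$ edges. Uniform weights on this tree give $\Phi_K(x)\ge\gamma^{(\mathcal U-\mathcal R)/2}/K$. Since $\gamma^H\le1/e$,
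$$2\gamma^{c+1}<2\gamma^{(\mathcal V-\mathcal R)/2}\le\frac{a_d}{K}\gamma^{(\mathcal U-\mathcal R)/2}\le a_d\Phi_K(x).$$
Now apply Theorem 3.2. ∎

**Proof of Corollary 3.6.** Write $\ell=\mathcal R+H\ge2$.

*Upper bound.* Partition the lattice into uniformly shifted cubes with $\lfloor K^{1/d}\rfloor$ points per side. A pair is separated with probability at most $2dD_{jk}K^{-1/d}$. Also,
$$D_{jk}\gamma^{\tau_{jk}}\le\mathcal R+2\tau_{jk}e^{-\tau_{jk}/H}\le\ell.$$
By (2), $\Phi_K(x)\le2d\ell K^{-1/d}$, and of course $\Phi_n(x)=0$. Apply Theorem 3.1 with $K=\min\{n,\lceil(8d\ell/\epsilon)^d\rceil\}$ and a visibility for which $2\gamma^{c+1}\le\epsilon/2$.

*Lower bound.* Let $2\le K\le n/2$, and let $\mu$ attain (2). Take a subcube with $\lceil(2K)^{1/d}\rceil$ points per side and an agent $j$ in it. The team of $j$ always contains at most half of this subcube. Hence some $k$ in the subcube has $\operatorname{sep}_\mu(j,k)\ge1/2$.

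We have $D_{jk}\le2K^{1/d}$ and $\lfloor\ell\rfloor\ge\ell/2$. So $j$ and $k$ are joined by at most $\lceil4K^{1/d}/\ell\rceil$ lattice hops of distance at most $\lfloor\ell\rfloor$. Each hop has $\gamma^\tau\ge\gamma^{H/2}\ge1/2$ and is therefore cut with probability at most $2\Phi_K(x)$. The triangle inequality gives
$$\Phi_K(x)\ge\frac18\min\Big\{1,\frac{\ell}{4K^{1/d}}\Big\}.$$

Choose $K=\lfloor\min\{n/2,(a_d\ell/(64\epsilon))^d\}\rfloor$. The assumptions ensure $K\ge2$, and the last inequality gives $a_d\Phi_K(x)\ge2\epsilon$. By Theorem 3.2, the exponent is at least $K+1$. ∎

### A.5 Small Tables

**Proof of Proposition 5.2.** Take a 3-CNF formula with $n$ clauses, and assign clause $j$ to agent $j$. At time $0$, agent $j$ chooses an assignment $u_j$ to that clause's variables which satisfies the clause.

These choices are consistent exactly when $N\le3n$ equations $J_i(u)=0$ hold over $\mathbb F_2$. Each $J_i$ is the sum of the bits at two consecutive occurrences of a variable. Let $\mathbb F$ have characteristic $2$, with $12n\le|\mathbb F|<24n$. Collecting terms by agent, write
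$$G(u,z)=\sum_{i=1}^N J_i(u)z^i=\sum_{j=1}^nG_j(u_j,z).$$

Agent $1$'s first transition draws a uniform $z\in\mathbb F$. At time $1$, agent $j$ chooses a left message $(z_j,g_j)\in\mathbb F^2$. Its right message is then $(z_j,\,g_j+G_j(u_j,z_j))$. Agent $1$ must choose $(z,0)$. Agent $n$ must choose so that its right message has second coordinate $0$.

The same transition draws a fair direction for each agent. The agent is one step away in that direction from time $3$ onward. Consecutive agents within $\mathcal R$ receive $1/(n-1)$ if their facing messages agree and $-1/(n-1)$ otherwise. This convoy has $q=O(n^2)$ and $\hat r\le1$.

If $u$ is consistent, using $z_j=z$ and the true partial sums makes all messages agree, which is optimal.

If $u$ is inconsistent, $G(u,\cdot)$ is a nonzero polynomial of degree at most $3n$. Thus $G(u,z)\ne0$ with probability at least $3/4$. In that event some facing messages must differ, since agreement everywhere would telescope to $G(u,z)=0$. That pair meets with probability $1/4$. For a satisfiable formula, an inconsistent first action therefore has regret at least
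$$\frac34\cdot\frac14\cdot\frac{2\gamma^3H}{n-1}=\frac{3\gamma^3H}{8(n-1)}.$$

A planner with loss at most $\gamma^3/(4n)$ must then choose a consistent first action with probability at least $1/3$. Such an action gives a satisfying assignment, so a constant number of runs decides 3-SAT. ETH gives the claimed time bound. ∎
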